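# The Perceptron Capacity of Convex Manifolds Bounds Every Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold capacity $\alpha_M$ is the number of randomly oriented object manifolds per synapse that a perceptron can classify. It is widely used to measure how entangled a neural representation is. Yet it is defined through a linear readout, and a deep network might be expected to do far better. We prove that for convex manifolds it cannot. Every family of classifiers of VC dimension $V$ separates at most $V\alpha_M\exp(C\sqrt{\log(4/\alpha_M)})$ manifolds, where $C$ is an absolute constant, while the perceptron attains $V\alpha_M$. The bound holds at zero margin, for every convex shape, in all dimensions, and for unrestricted real weights. In particular, no fixed feature map can raise the capacity per neuron above $\alpha_M^{1-o(1)}$. The same bound holds for nonconvex manifolds of radius at most one if the classifier tolerates neural noise. For these manifolds we also determine exactly how many bits a classifier needs. An example shows that nonconvex manifolds of large radius can be untangled by an unbounded factor.

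## I. Introduction

To recognize an object, a sensory system must give the same answer for all the neural responses that the object evokes. These responses form a manifold, and successive processing stages are thought to untangle the manifolds of different objects [1]. Chung, Lee and Sompolinsky [2] made this idea quantitative. Extending the theories of Cover and Gardner [3, 4], they computed the number $\alpha_MN$ of random manifolds that a perceptron with $N$ synapses can separate. For manifolds of substantial radius and dimension, $\alpha_M$ is very small.

Their theory has been applied to deep networks [5] and extended to correlated manifolds [6] and context-gated readouts [7]. Each of these works fixes a form of readout. A basic question remains. Does a small $\alpha_M$ mean that the task is hard, or only that the perceptron is a poor tool for it?

For an arbitrary family of classifiers, the classical bound is that the number of manifolds is $O(V)$, where $V$ is the Vapnik–Chervonenkis (VC) dimension [8]. This bound treats each manifold as one point. Lower bounds that do use geometry concern full-dimensional neighborhoods. Bubeck and Sellke [9] bound the size of Lipschitz interpolators with polynomially bounded weights, and Shmalo [10] treats two-layer networks with arbitrary weights. Bourneuf, Kiladjian and Thomassé [11] prove that the VC dimension of any class extending the large-margin half-spaces tends to infinity with the dimension. Constructions of networks whose size depends on Gaussian widths appear in [12, 13]. A perceptual manifold, however, typically has measure zero, and the classifier may exploit the directions it occupies. To our knowledge, no bound in terms of $\alpha_M$ was known for general classifiers.

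The results are as follows.

- For every convex manifold, the best possible capacity per unit of VC dimension lies between $\alpha_M$ and $\alpha_M^{1-o(1)}$ as $\alpha_M\to0$ (Theorem 1).
- For arbitrary shapes of radius at most one, the same holds for noise-tolerant classifiers (Theorem 2). For such shapes, perceptrons are exactly optimal in bits per manifold (Theorem 3).
- The main tool is a *blind selection* principle. It finds points on the manifolds at which a trained classifier performs no better than at random inputs (Sec. III).
- A geometric lemma shows that every convex manifold contains its own source of noise. This removes the noise assumption (Sec. IV).
- The theorems bound the capacity of deep networks and of arbitrary feature maps. The assumption of convexity or small radius cannot be dropped (Sec. V).

## II. Model of Manifolds and Classifiers

**Manifolds.** Let $\mathcal S\subset\mathbb R^{D+1}\setminus\{0\}$ be compact. The $P$ manifolds are $M^\mu=G^\mu\mathcal S$, where the $G^\mu$ are independent $N\times(D+1)$ standard Gaussian matrices. This is the ensemble of [2], rescaled by $\sqrt N$. No relation between $N$, $D$ and $P$ is assumed. We fix labels $y^\mu=\pm1$ such that each value occurs at least $P/3$ times. Unbiased random labels have this property with probability at least $1-2e^{-P/18}$.

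**Classifiers.** Let $\mathcal H$ be a family of functions $f:\mathbb R^N\to\{\pm1\}$ with VC dimension $V\ge1$. The family is fixed in advance, but $f$ may depend on the manifolds in any way. We say that $f$ *separates* the manifolds if $f=y^\mu$ on $M^\mu$ for every $\mu$. We adopt the usual measurability conventions, which hold for Borel-parametrized families such as neural networks.

**Perceptron capacity.** Let $\vec T$ be a standard Gaussian vector, $B$ the unit ball, and $w(K)=\mathbb E\max_{x\in K}\vec T\cdot x$ the Gaussian width. The zero-margin capacity of [2] is given by

$$\alpha_M^{-1}=\mathbb E\min\{\|z-\vec T\|^2: z\cdot s\ge0\ \ \forall s\in\mathcal S\}=\mathbb E\Big(\max_{x\in\operatorname{cone}(\mathcal S)\cap B}\vec T\cdot x\Big)^2 .$$

The last expression is the statistical dimension of the cone, and the perceptron threshold $P=\alpha_MN$ follows rigorously from [14]. We have $\alpha_M\le2$, and the Gaussian Poincaré inequality gives

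$$\alpha_M^{-1}\le1+w(\operatorname{cone}(\mathcal S)\cap B)^2. \tag{1}$$

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^N$, $\xi$ for a sample from it, $\gamma(\phi)$ for a mean, and $\Phi$ for the normal distribution function. The two smoothing operators are

$$\mathsf A_t\phi(x)=\mathbb E\,\phi(x+\sqrt t\,\xi),\qquad \mathsf U_\rho\phi(x)=\mathbb E\,\phi(\rho x+\sqrt{1-\rho^2}\,\xi).$$

The constants $c,C>0$ may change from line to line.

A class of functions $[P]\times\mathbb R^N\to[0,1]$ has *dimension $V$* if, for every probability measure $\nu$ and every $\eta\in(0,1]$, it has an $\eta$-net in $L^2(\nu)$ of size at most $(8/\eta)^{2V}$. This property passes to subclasses. It survives smoothing, by Jensen's inequality, and the map $\phi\mapsto(\phi-u)_+$ for a fixed $u\ge0$.

**Standard facts.** Besides Gaussian concentration and isoperimetry and Dudley's entropy bound [15], we use three published results.

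- **(F1)** A class of indicators of VC dimension at most $V$ has dimension $V$ in the above sense [16].
- **(F2)** Consider $m\ge CV$ independent points with fixed labels. With probability at least $1-e^{-cm}$, every $f\in\mathcal H$ labels correctly a fraction of them that is within $0.1$ of its expectation [8, 15].
- **(F3)** Let $s_1,\dots,s_k$ be unit vectors with nonnegative inner products, let $G$ be a standard Gaussian matrix, and let $\gamma(E_i)=\Phi(b_i)$. Then $\Pr[Gs_i\in E_i\ \forall i]\le\Pr[\vec T\cdot s_i\le b_i\ \forall i]$. This is Neeman's extension of Borell's theorem [17].

## III. Capacity of General Classifiers

### A. Main results

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal S$ be convex, and suppose that*

$$P\ \ge\ V\alpha_M\exp\!\big(C\sqrt{\log(4/\alpha_M)}\big). \tag{2}$$

*Then the probability that some $f\in\mathcal H$ separates the manifolds is at most $e^{-cP}$.*

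The perceptron has $V=N$, so the bound is optimal up to the exponential factor. That factor is smaller than every power of $1/\alpha_M$, and it does not otherwise depend on $N$, $D$ or $V$.

Say that $\mathcal S$ has *radius at most one* if it lies within $45^\circ$ of some direction. Say that $f$ *tolerates noise $\sigma$* at a point $x$ of manifold $\mu$ if $\Pr_\xi[f(x+\sigma\xi)=y^\mu]\ge0.9$. For a perceptron this is a margin requirement.

**Theorem 2.** *Let $\mathcal S$ be any compact set of unit vectors of radius at most one, and let $\kappa>0$. If (2) holds with $C=C(\kappa)$, then the probability that some $f\in\mathcal H$ tolerates noise $\kappa$ at every point of every manifold is at most $e^{-cP}$.*

For finite families there is an exact answer, which follows quickly from (F3). Let $\Omega=\Pr[\vec T\cdot s\ge0\ \forall s\in\mathcal S]$.

**Theorem 3.** *Let $\mathcal S$ have radius at most one, and let exactly half of the labels be positive. A finite family $\mathcal H$ separates the manifolds with probability at most $|\mathcal H|\,\Omega^P$. Conversely, for every $k>0$ and all large $N$, some family of $\lceil k\Omega^{-P}\rceil$ perceptrons separates them with probability at least $1-e^{-k}$.*

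The minimal cost is therefore $\log_2(1/\Omega)$ bits per manifold.

### B. Blind selection

A single classifier, fixed in advance, errs on a random manifold with very high probability. For a finite family a union bound then suffices. For a VC class it does not, because two classifiers that agree almost everywhere can disagree on an entire manifold. The following proposition replaces the union bound. It selects points without seeing the classifier, using a random seed that serves as a guess about it.

**Proposition 1.** *For every $\rho_0<1$ there is $C_0$ such that the following holds. Let $\mathcal F$ be a finite class of dimension $V\ge P$. Let $0<\rho\le\rho_0$ and $0<\varepsilon\le1/2$, and put*

$$v=V/P,\qquad L=\big\lceil\sqrt{\log(ev)}\big\rceil,\qquad Q=(e^L/\varepsilon)^{C_0}.$$

*Let $X_1,\dots,X_P\subset\mathbb R^N$ be independent nonempty random sets with $\Pr[X_\mu\cap E=\emptyset]\le q$ whenever $\gamma(E)\ge1/Q$.*

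*Then there is a rule that selects points $x_\mu\in X_\mu$ using an independent random seed. There is also a notion of the seed* fitting *a function $\phi\in\mathcal F$, and an event* Bad, *such that:*

1. *For every $\phi$ and every value of the sets, the seed fits $\phi$ with probability at least $\exp(-VQ^7)$.*
2. *$\Pr[\mathrm{Bad}]\le2^Pq^{P/Q}$.*
3. *Outside* Bad, *every $\phi$ that the seed fits satisfies*
$$\frac1P\sum_\mu\mathsf U_\rho\phi(\mu,x_\mu)\le\frac1P\sum_\mu\gamma(\phi(\mu,\cdot))+\varepsilon .$$

The proof, in Appendices A and B, builds an envelope above the smoothed classifier. It alternates two steps. First, smoothing shows that a function which rarely exceeds its envelope can do so at only a few typical points. Second, guessing a few points makes the set where it exceeds the envelope much smaller still.

### C. From blind selection to capacity

Let $0\le a\le2$ and $0<r\le1$, and let $\mathcal S_0$ be a finite set of unit vectors with nonnegative inner products. Consider the manifolds

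$$x^\mu(s)=a\,g^\mu+r\,G^\mu s,\qquad s\in\mathcal S_0,$$

where the $g^\mu$ and $G^\mu$ are independent and standard Gaussian. In this subsection we replace $V$ by $\max(V,P)$, and define $v$ and $L$ as in Proposition 1.

**Proposition 2.** *For every $\kappa>0$ there is $C_1$ such that, if $r\,w(\mathcal S_0)\ge\sqrt v\,e^{C_1L}$, each of the following events has probability at most $e^{-P}$.*

*(a) Some $f\in\mathcal H$ tolerates noise $\kappa r$ at all the points $x^\mu(s)$.*

*(b) Some $f\in\mathcal H$ labels correctly all the points $x^\mu(s)+\kappa r\,\xi_i^\mu$, $i\le n$. Here the $\xi^\mu_i$ are further independent standard Gaussian vectors, and $n\ge v\,e^{C_1L}/\sqrt r$.*

*Proof.* Constants may depend on $\kappa$. We reveal the centers one scale at a time, and reveal the manifolds last.

**A finite subclass.** Choose a ball that contains all the $x^\mu(s)$, except with probability $e^{-P}/2$. The class $\mathcal H$ is totally bounded in $L^1(\gamma)$. Hence it has a finite subclass $\mathcal H_0$ such that every $f$ has an approximant $f_0\in\mathcal H_0$ with $\mathsf A_{\kappa^2r^2}\mathbf 1[f\ne f_0]\le0.01$ on this ball.

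**Scales.** Put $\sigma_*^2=r^2(1+\kappa^2)$, $\sigma_0^2=a^2+\sigma_*^2$ and $\sigma_j^2=\max(\sigma_{j-1}^2/2,\sigma_*^2)$. Let $J$ be the first index with $\sigma_J=\sigma_*$, so that $J\le C\log(2/r)$.

For $j\le J$ let $a_j^2=\sigma_{j-1}^2-\sigma_j^2\le2^{-j}\sigma_0^2$. Write $ag^\mu=\sum_{j\le J}a_jg_j^\mu$ with independent standard Gaussian vectors $g_j^\mu$. Finally, set $a_{J+1}=r$ and $\sigma_{J+1}=\kappa r$. All the ratios $\rho_j=a_j/\sigma_{j-1}$ are at most some $\rho_0(\kappa)<1$.

Start from $z_0^\mu=0$. At step $j=1,\dots,J+1$, apply Proposition 1 with $\rho=\rho_j$ and $\varepsilon_j=1/(20j^2)$ to the class

$$\phi_f(\mu,x)=\mathbf 1[f(z_{j-1}^\mu+\sigma_{j-1}x)=y^\mu],\qquad f\in\mathcal H_0 .$$

This class has dimension $V$ by (F1). Let $Q_j$ be the corresponding value of $Q$, and put $t_j=\sqrt v\,Q_j^5$. With $x_\mu$ the selected points, set $z_j^\mu=z_{j-1}^\mu+a_jx_\mu$.

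**The sets $X_\mu$.** For $j\le J$, let $X_\mu$ be the ball of radius $t_j$ about $g_j^\mu$. By isoperimetry we may take $q=e^{-t_j^2/8}$. The accumulated displacement $\Delta^\mu=(ag^\mu-z_J^\mu)/r$ satisfies

$$\|\Delta^\mu\|\le r^{-1}\sum_{j\le J}a_jt_j\le\sqrt v\,e^{CL}/r .$$

For $j=J+1$, let $X_\mu=G^\mu\mathcal S_0+\Delta^\mu$. Then $z_{J+1}^\mu$ is one of the points $x^\mu(s)$.

To bound $q$ at this step, let $\gamma(E)\ge1/Q_{J+1}$. The complement of $E-\Delta^\mu$ has measure at most $\Phi(b)$, where $b=\|\Delta^\mu\|+\sqrt{2\log Q_{J+1}}$. We also have $t_{J+1}\le\sqrt v\,e^{CL}(J+1)^C\le\sqrt v\,e^{C'L}/r$. So for large $C_1$ the hypothesis gives $w(\mathcal S_0)-b\ge t_{J+1}/2$. By (F3) and concentration,

$$\Pr[X_\mu\cap E=\emptyset]\le\Pr\Big[\max_{s\in\mathcal S_0}\vec T\cdot s\le b\Big]\le e^{-t_{J+1}^2/8}.$$

Every step uses fresh Gaussian variables. Thus, when the seeds are independent of the data,

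$$\Pr[\mathrm{Bad}_j]\le2^P\exp(-VQ_j^9/8)\le\exp(-3VQ_j^8). \tag{3}$$

**Accuracy stays low.** Define

$$\operatorname{acc}_j(f)=\frac1P\sum_\mu\Pr_\xi[f(z_j^\mu+\sigma_j\xi)=y^\mu].$$

The labels are balanced, so $\operatorname{acc}_0\le2/3$. Suppose that all the seeds fit $f_0$ and no $\mathrm{Bad}_j$ occurs. Part 3 of Proposition 1 gives $\operatorname{acc}_j(f_0)\le\operatorname{acc}_{j-1}(f_0)+\varepsilon_j$ at every step. Therefore $\operatorname{acc}_{J+1}(f_0)\le0.75$, and $\operatorname{acc}_{J+1}(f)\le0.76$.

This is impossible for the classifier in (a). For the classifier in (b) it implies one more bad event: some member of $\mathcal H$ with $\operatorname{acc}_{J+1}\le0.76$ is correct at all $nP$ points $z_{J+1}^\mu+\kappa r\xi_i^\mu$. The $z_{J+1}^\mu$ are independent of the $\xi_i^\mu$, so by (F2) this event has probability at most $e^{-cnP}$. The assumption on $n$ makes this at most $\exp(-3VQ_{J+1}^8)$.

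**Change of measure.** Let $\Sigma$ be the event that a classifier $f$ as in (a) or (b) exists and that the points lie in the chosen ball. On $\Sigma$, draw each seed conditionally on fitting $f_0$. Some bad event must then occur.

By part 1, the resulting measure on the data and the first $j$ seeds has density at most $\exp(\sum_{i\le j}VQ_i^7)\le\exp(VQ_j^8)$ relative to independent seeds. With (3), this gives

$$\Pr[\Sigma]\le2\sum_j\exp(-2VQ_j^8)\le e^{-P}/2. \qquad\blacksquare$$

## IV. Manifold Geometry

### A. Convex manifolds contain their own noise

Proposition 2(b) needs many directions that are exactly orthogonal to a wide submanifold and have the same length as its radius. Convexity supplies them at some scale $r$.

**Lemma 1.** *Let $\mathcal S$ be convex, scaled so that its distance from the origin is $1$. Suppose that $\alpha_M$ is below a small absolute constant. Then $\mathcal S$ contains all the points*

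$$m+rs+re_i,\qquad s\in\mathcal S_0,\ i\le n,$$

*of a configuration with these properties:*

- *$1\le\|m\|\le2$ and $0<r\le1$.*
- *$\mathcal S_0$ is a finite set of unit vectors with nonnegative inner products.*
- *The $e_i$ are orthonormal, and $m$, $\operatorname{span}\mathcal S_0$ and $\operatorname{span}\{e_i\}$ are mutually orthogonal.*
- *$r\,w(\mathcal S_0)\ge c\,\alpha_M^{-1/2}$ and $n\ge c\,\alpha_M^{-1}/\sqrt r$.*

The proof is in Appendix C.

### B. Proofs of the theorems

**Theorems 1 and 2.** Rescaling $\mathcal S$ changes neither $\alpha_M$ nor $V$. We choose a small constant $\alpha_*$ first, and then a large $C$ in (2).

Suppose that $\alpha_M\ge\alpha_*$. Then (2) makes $P/V$ as large as we wish. At one fixed point of each manifold, any fixed classifier has expected accuracy at most $2/3$. So (F2) proves Theorem 1. For Theorem 2, add independent noise to these points. A noise-tolerant classifier labels at least $80\%$ of the noisy points correctly with probability at least $1/2$, and (F2) applies again.

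Now suppose that $\alpha_M<\alpha_*$. With $v=\max(1,V/P)$, inequality (2) gives $v\,e^{C_2L}\le\alpha_M^{-1}$, where the constant $C_2$ is as large as we wish.

For Theorem 1, apply $G^\mu$ to the configuration of Lemma 1. Orthogonal directions have independent images. We obtain exactly the points of Proposition 2(b), with $\kappa=1$ and $a=\|m\|$, and its hypotheses hold.

For Theorem 2, the radius assumption gives $\operatorname{cone}(\mathcal S)\cap B\subset\sqrt2\operatorname{conv}(\mathcal S\cup\{0\})$. By (1),

$$\alpha_M^{-1}\le1+2(1+w(\mathcal S))^2. \tag{4}$$

Inner products in $\mathcal S$ are nonnegative. Proposition 2(a) applies with $a=0$, $r=1$ and a finite subset $\mathcal S_0$ of nearly full width. $\blacksquare$

**Theorem 3.** Fix $f$ and a finite subset $\mathcal S'\subset\mathcal S$. Define $b_s$ by $\Phi(b_s)=\Pr[f(Gs)=1]$, and let $p(b)=\Pr[\vec T\cdot s/\|s\|\le b_s\ \forall s\in\mathcal S']$.

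By (F3), $f$ is correct on a positive manifold with probability at most $p(b)$, and on a negative one with probability at most $p(-b)$. The function $p$ is log-concave by Prékopa's theorem, so $p(b)p(-b)\le p(0)^2$. As $\mathcal S'$ increases to a dense subset, $p(0)\to\Omega$. A union bound proves the first claim.

Perceptrons with orthogonal weight vectors succeed independently, each with probability $\Omega^P$. This proves the second claim. $\blacksquare$

## V. Examples

### A. Deep networks

A ReLU network with $W$ real weights and depth $\ell$ has $V\le CW\ell\log W$ [18]. By Theorem 1, it separates at most

$$\alpha_M^{1-o(1)}\cdot W\ell\log W$$

convex manifolds, however it is trained. High-dimensional balls of radius $R$ have $\alpha_M^{-1}\approx DR^2/(1+R^2)$ [2]. At fixed $R$, each ball therefore costs any classifier $D^{1-o(1)}$ units of VC dimension, where the classical bound charges a constant.

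### B. Fixed feature maps

Let $\psi:\mathbb R^N\to\mathbb R^{N'}$ be any measurable map chosen independently of the manifolds. It may be a random deep network, a sparse expansion, or a network trained on other objects. Affine readouts of $\psi$ have VC dimension at most $N'+1$. For convex inputs, Theorem 1 gives an approximate data-processing inequality for the capacity per neuron:

$$\alpha_{\rm out}\le\alpha_{\rm in}\exp\!\big(C\sqrt{\log(4/\alpha_{\rm in})}\big).$$

### C. Nonconvex manifolds

Ring manifolds and finite point clouds of radius at most one, with normalized responses, are covered by Theorems 2 and 3. For them, concentration gives $\Omega\le\min(\tfrac12,e^{-w(\mathcal S)^2/2})$. By (4), a classifier then needs at least $c/\alpha_M$ bits per manifold, with no further loss.

At large radius, nonconvexity can help without limit. Consider the pair of balls

$$\mathcal S=\{(\pm\sqrt D,\,s,\,1):s\in\mathbb R^{D-1},\ \|s\|\le1\}.$$

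Its cone contains a self-dual cone of dimension $D$, so $\alpha_M\le2/D$.

Now negate the second ball. The two balls then lie within distance $\sqrt2$ of $(\sqrt D,0,0)$, so by (1) their union has inverse capacity at most $7$. For $N=8P$ and large $P$, with high probability, there are weight vectors $w_1,w_2$ with the following signs on the two balls of every manifold. The vector $w_1$ has signs $(+,-)$, and $w_2$ has signs $(y^\mu,-y^\mu)$.

The classifier $\operatorname{sign}(w_1\cdot x)\operatorname{sign}(w_2\cdot x)$ separates the manifolds. It belongs to a family of VC dimension $O(P)$, so it beats the perceptron by a factor of order $D$.

## VI. Summary and Discussion

**Summary.** For convex manifolds, $\alpha_M$ measures the difficulty of the classification task itself. Up to a subpolynomial factor, each manifold uses $1/\alpha_M$ units of VC dimension in every architecture.

**Untangling.** This limits what a sensory hierarchy can achieve. A polynomial gain in capacity must exploit something that the theorems exclude, such as nonconvexity at large radius or correlations between objects. Depth and nonlinearity alone are not enough.

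**Limitations.** The constants are not optimized, so the bounds are informative only for small $\alpha_M$. We do not know how far the factor in (2) can be reduced. It arises from balancing the number of smoothing levels against the cost of each level. We also have not removed the noise assumption from Theorem 2 for infinite families, and we have not treated sparse labels.

## Appendix A: A Smoothing Inequality

For a finite class, the inequality below follows from a union bound with $\log|\mathcal G|$ in place of $\mathcal V$. The point is that smoothing allows the dimension to replace the cardinality, even for very large $\lambda$. The proof uses Gaussian interpolation with a moving exponent, as in Gross's proof of hypercontractivity [19].

**Lemma 2.** *Let $\mathcal G$ be a finite class of dimension $V$. Let $0<\tau<1$, $\lambda>0$ and $\Gamma=\exp(\pi^2/(1-\tau^2))$. Fix indices $\mu_1,\dots,\mu_n$, and let $x_1,\dots,x_n$ be independent samples from $\gamma$. Then for all $u>0$,*

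$$\Pr\Big[\max_{g\in\mathcal G}\sum_i\Big(\mathsf U_\tau g(\mu_i,x_i)-\frac1\lambda\log\gamma\big(e^{\lambda g(\mu_i,\cdot)}\big)\Big)\ge u\Big]\le e^{\mathcal V-\lambda u/\Gamma},$$

*where $\mathcal V=CV\log(2+\lambda\sqrt{n/V})$.*

*Proof.* **A maximal inequality.** Suppose that a finite Euclidean set $\mathcal T$ has an $\eta R$-net of size $(8/\eta)^{2V}$ for every $\eta\in(0,1]$. We claim that, for standard Gaussian $\omega$,

$$\log\mathbb E\exp\max_{z\in\mathcal T}(z\cdot\omega-\|z\|^2)\le CV\log(2+R/\sqrt V). \tag{A1}$$

Cover $\mathcal T$ by $\exp(CV\log(2+R/\sqrt V))$ balls of radius $\sqrt V$. In a ball with center $z_0$, the maximum of $z\cdot\omega$ has mean at most $CV\log(2+R/\sqrt V)$, by Dudley's bound. It is also $(\|z_0\|+\sqrt V)$-Lipschitz in $\omega$. Now (A1) follows from Gaussian concentration and the inequality

$$\tfrac12(\|z_0\|+\sqrt V)^2-(\|z_0\|-\sqrt V)_+^2\le4V .$$

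**Interpolation.** Let $p>0$ be the probability in the lemma. Condition on that event, and let $g$ be a maximizer. Put $\Delta=(1-\tau^2)/2$ and $\beta=\pi^2/(2\Delta)=\log\Gamma$. For $t\in[0,1]$ define

$$s=\tau^2+t\Delta,\qquad r=\tau\cos(\pi t/2),\qquad\lambda_t=\lambda e^{-\beta(1-t)},$$

$$F_i=\mathsf A_{1-s}\,g(\mu_i,\cdot),\qquad Z_i=rx_i+\sqrt{s-r^2}\,\xi_i,\qquad\Lambda_i(t)=\frac1{\lambda_t}\log\mathbb E_{\xi_i}e^{\lambda_tF_i(Z_i)} .$$

Then $\Lambda_i(0)=\mathsf U_\tau g(\mu_i,x_i)$. By Jensen's inequality, $\Lambda_i(1)\le\lambda^{-1}\log\gamma(e^{\lambda g(\mu_i,\cdot)})$.

Let $\nu_i$ be the law of $\xi_i$ tilted by $e^{\lambda_tF_i(Z_i)}$, and let $K_i$ be its relative entropy with respect to $\gamma$. Put

$$\omega_i=\big(\sqrt{s-r^2}\,x_i-r\xi_i\big)/\sqrt s .$$

Before any conditioning or tilting, the $\omega_i$ are standard Gaussian and independent of the $Z_i$.

Write $W=e^{\lambda_tF_i}$. For $0<t<1$,

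$$\frac d{dt}\mathbb E_\xi W(Z_i)=\mathbb E_\xi\Big[\partial_tW+\frac\Delta2\nabla^2W\Big]+r'\,\mathbb E_\xi\big[x_i\cdot\nabla W-r\nabla^2W\big].$$

Use the heat equation in the first term and Gaussian integration by parts in the second. The result is

$$\Lambda_i'=\mathbb E_{\nu_i}\Big[\frac{\Delta\lambda_t}2\|\nabla F_i\|^2-b\,\nabla F_i\cdot\omega_i\Big]+\frac\beta{\lambda_t}K_i,\qquad b=|r'|\sqrt{\frac s{s-r^2}}. \tag{A2}$$

Since $s\ge\tau^2$, we have $(s-r^2)/s\ge\sin^2(\pi t/2)$, and hence $b\le\pi/2$.

**Bounding the drift.** Put $k=\Delta\lambda_t/\pi$. For fixed $Z_1,\dots,Z_n$, consider the vectors $(k\nabla F_i(Z_i))_{i\le n}$ as $g$ ranges over $\mathcal G$. Every bounded function $h$ satisfies $\|\nabla\mathsf A_{1-s}h\|^2\le\mathsf A_{1-s}(h^2)/(1-s)$, and $1-s\ge\Delta$.

Take nets of $\mathcal G$ under the uniform mixture of the measures $\delta_{\mu_i}\otimes\mathcal N(Z_i,(1-s)I)$. They show that these vectors satisfy the hypothesis of (A1) with $R=\lambda\sqrt n$.

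The conditioned and tilted law of $(x_i,\xi_i)_{i\le n}$ has relative entropy $\log(1/p)+\mathbb E\sum_iK_i$ with respect to the Gaussian law. The Donsker–Varadhan inequality and (A1) therefore give

$$\mathbb E\sum_i\big(k\nabla F_i\cdot\omega_i-k^2\|\nabla F_i\|^2\big)\le\mathcal V+\log(1/p)+\mathbb E\sum_iK_i .$$

We have $\Delta\lambda_t/2\ge bk$ and $b/k\le\beta/\lambda_t$. Substituting in (A2), the entropy terms cancel:

$$\mathbb E\sum_i\Lambda_i'\ge-\frac\beta{\lambda_t}\big(\mathcal V+\log(1/p)\big).$$

Integration over $t$ gives $u\le(\Gamma/\lambda)(\mathcal V+\log(1/p))$. $\blacksquare$

## Appendix B: Proof of Proposition 1

Describing a set by a short fingerprint and a container is an idea from combinatorics [20, 21]. It was applied to half-spaces in [22]. Here it is repeated across levels of smoothing.

Put $\tau=\rho^{1/(L+1)}$, $\mathsf U=\mathsf U_\tau$ and $\delta=\varepsilon/(13L)$. Since $1-\tau^2\ge(1-\rho_0^2)/(L+1)$, a large $C_0$ ensures that $Q\ge\max(\Gamma,4/\delta,e^L,32)$. For $0\le\ell\le L$ define

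$$\lambda_\ell=Q^5e^{\ell L},\qquad\theta_\ell=Q^2e^{\ell L}.$$

**The state.** At level $\ell$, the seed determines a family $\mathcal F_\ell\subset\mathcal F$, a set $\mathcal A_\ell\subset[P]$ of active indices, and an envelope $u_\ell\ge0$. The family consists of the functions that the seed has fitted so far. If it is empty, the rule outputs arbitrary points and Bad does not occur. Otherwise, $|\mathcal A_\ell|\ge(1-(\ell+1)\delta)P$, and all $\phi\in\mathcal F_\ell$ and $\mu\in\mathcal A_\ell$ satisfy

$$\gamma\{\mathsf U^\ell\phi(\mu,\cdot)>u_\ell(\mu,\cdot)\}\le e^{-\lambda_\ell},\qquad\gamma(u_\ell(\mu,\cdot))\le\gamma(\phi(\mu,\cdot))+3(\ell+1)\delta. \tag{B1}$$

**Level zero.** Take an $\eta$-net of $\mathcal F$ for the product of the uniform measure on $[P]$ and $\gamma$, with $\eta^2=\delta^3e^{-\lambda_0}$. We may assume that its elements take values in $[0,1]$. The seed picks an element $\phi_0$ and a subset $\mathcal A_0$ uniformly at random. It fits $\phi$ if $\|\phi-\phi_0\|\le\eta$ and

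$$\mathcal A_0=\{\mu:\gamma(|\phi-\phi_0|^2(\mu,\cdot))\le\delta^2e^{-\lambda_0}\}.$$

This has probability at least $e^{-3VQ^5}$. With $u_0=\phi_0+\delta$, the required properties follow from Markov's inequality.

**Excess sets.** At level $\ell$, write $\lambda=\lambda_\ell$ and $\theta=\theta_\ell$. For $\phi\in\mathcal F_\ell$ define

$$g_\phi=(\mathsf U^\ell\phi-u_\ell)_+,\qquad C_\phi(\mu)=\{x:\mathsf Ug_\phi(\mu,x)>2\delta\}.$$

Everywhere $\mathsf U^{\ell+1}\phi\le\mathsf Uu_\ell+1$, and

$$\mathsf U^{\ell+1}\phi\le\mathsf Uu_\ell+2\delta\quad\text{outside }C_\phi(\mu). \tag{B2}$$

By (B1), $\lambda^{-1}\log\gamma(e^{\lambda g_\phi(\mu,\cdot)})\le\lambda^{-1}\log2\le\delta$ for active $\mu$.

Take a list $\mu_1,\dots,\mu_n$ of active indices, with $n\le2V$ and repetitions allowed. We call its positions *slots*. Let $\zeta_1,\dots,\zeta_n$ be independent samples from $\gamma$. For a set $I$ of slots, Lemma 2 and the inequality $\lambda\delta/\Gamma\ge2\theta$ give

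$$\Pr[\exists\phi\in\mathcal F_\ell:\ \zeta_i\in C_\phi(\mu_i)\ \forall i\in I]\le e^{\mathcal V-2\theta|I|}, \tag{B3}$$

where $\mathcal V=CV\log(2+2Q^5e^{L^2})$.

**A potential.** For $\mathcal G\subset\mathcal F_\ell$ let

$$\Psi_i(\mathcal G)=\mathbb E\max_{\phi\in\mathcal G}\exp\big(\theta\cdot\#\{j>i:\zeta_j\in C_\phi(\mu_j)\}\big),$$

with $\Psi_i(\emptyset)=0$. This is at least $1$ for nonempty $\mathcal G$. Multiplying (B3) by $e^{\theta|I|}$ and summing over $I$ gives, for large $C_0$,

$$\Psi_0(\mathcal F_\ell)\le e^{\mathcal V}(1+e^{-\theta})^n\le e^{QV}.$$

We pass through the slots in order, starting with $\mathcal G=\mathcal F_\ell$. At slot $i$, let $\mathcal G_x=\{\phi\in\mathcal G:x\in C_\phi(\mu_i)\}$. Directly from the definition,

$$\Psi_{i-1}(\mathcal G)\ge\Psi_i(\mathcal G),\qquad\Psi_{i-1}(\mathcal G)\ge e^\theta\int\Psi_i(\mathcal G_x)\,d\gamma(x).$$

Hence the *container*

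$$D_i=\{x:\Psi_i(\mathcal G_x)>e^{-\theta/2}\Psi_{i-1}(\mathcal G)\}$$

has measure at most $e^{-\theta/2}\le\delta/12$.

At each slot we either keep $\mathcal G$, or *cut* at a point $x\notin D_i$, which replaces $\mathcal G$ by $\mathcal G_x$. Keeping does not increase the potential, and a cut divides it by at least $e^{\theta/2}$. So while $\mathcal G$ is nonempty,

$$\text{number of cuts}\le2QV/\theta_\ell. \tag{B4}$$

**From level $\ell<L$ to level $\ell+1$.** Give each active index $\lceil v\rceil$ slots. At each slot the seed supplies a fair bit, which says whether to cut, and a Gaussian point $x$ at which to cut. The seed fits $\phi$ at this slot in either of two cases:

- $\gamma(C_\phi(\mu_i)\setminus D_i)\le e^{-\lambda_{\ell+1}}$, and the bit says to keep.
- This measure is larger, the bit says to cut, and $x\in C_\phi(\mu_i)\setminus D_i$.

A function that is fitted at every slot stays in $\mathcal G$. By (B4), the probability of fitting $\phi$ at all the slots is at least

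$$2^{-n}\exp(-2QV\lambda_{\ell+1}/\theta_\ell)\ge e^{-3VQ^5}.$$

Deactivate each index all of whose slots were cuts. By (B4) there are at most $2P/Q\le\delta P$ such indices. For every other active $\mu$, let $D(\mu)$ be the container at its first uncut slot, and put

$$u_{\ell+1}=\mathsf Uu_\ell+2\delta+\mathbf 1_{D(\mu)} .$$

By (B2), $\mathsf U^{\ell+1}\phi$ exceeds $u_{\ell+1}$ only on $C_\phi(\mu)\setminus D(\mu)$. The mean of the envelope grows by at most $3\delta$. So (B1) holds at level $\ell+1$.

**The last pass.** At level $L$, give each active index one slot. The points now come from the data. At the slot $i$ of index $\mu$, let

$$E_\mu=\{x:\mathsf Uu_L(\mu,x)\le\gamma(u_L(\mu,\cdot))+\delta\}\setminus D_i .$$

Since $\gamma(u_L(\mu,\cdot))\le2$, Markov's inequality gives $\gamma(E_\mu)\ge\delta/3-\delta/12\ge1/Q$.

Choose $x_\mu\in X_\mu\cap E_\mu$ if possible. Otherwise record a *miss* and choose any point of $X_\mu$. Inactive indices also receive arbitrary points. If there is no miss, a fair bit of the seed says whether to cut at $x_\mu$. This bit fits $\phi$ when it says to cut if and only if $x_\mu\in C_\phi(\mu)$.

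All these bits fit $\phi$ with probability at least $2^{-P}$. Multiplying the probabilities from all the levels proves part 1.

The set $E_\mu$ depends only on the seed and on the earlier sets $X_{\mu'}$. So each miss has conditional probability at most $q$. Let Bad be the event that there are at least $\delta P$ misses. Part 2 follows from a union bound over their positions.

Finally, suppose that the seed fits $\phi$ and Bad does not occur. Since $e^{L^2}\ge v$, inequality (B4) allows at most $\delta P$ cuts. Thus at most $(L+3)\delta P$ indices are inactive, missed or cut. At every other index, (B1) and (B2) give

$$\mathsf U_\rho\phi(\mu,x_\mu)=\mathsf U^{L+1}\phi(\mu,x_\mu)\le\gamma(\phi(\mu,\cdot))+3(L+2)\delta .$$

The total error is at most $(4L+9)\delta\le\varepsilon$, which proves part 3. $\blacksquare$

## Appendix C: Proof of Lemma 1

**The relevant width.** Let $p$ be the point of $\mathcal S$ nearest the origin, so that $\|p\|=1$. Put $K_0=\mathcal S\cap(p+B)$ and $w=w(K_0)$.

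Every $x\in\mathcal S$ satisfies $(x-p)\cdot p\ge0$, and hence $\|x\|\ge\max(1,\|x-p\|)$. By convexity, $(x-p)/\|x\|\in K_0-p$. Therefore $w(\operatorname{cone}(\mathcal S)\cap B)\le1+w$. By (1), $w\ge\frac12\alpha_M^{-1/2}$, and we may assume that $w\ge150$.

**Choosing the scale.** Among compact convex sets $K\subset K_0$, choose one that maximizes

$$w(K)-\tfrac w4\sqrt{\operatorname{diam}K}.$$

A maximizer exists by Blaschke's selection theorem. Let $d\in(0,2]$ be its diameter and $\bar w$ its width. Comparison with $K_0$ gives $\bar w\ge0.64\,w+\frac w4\sqrt d$.

Let $m$ be the Steiner point of $K$, the notion of center used in [2]. It lies in the relative interior of $K$ [23], and $1\le\|m\|\le2$. Put $K'=K-m$ and $h(z)=\max_{x\in K'}z\cdot x$. The function $h$ is convex and $d$-Lipschitz, and $\mathbb E\nabla h(\vec T)=0$. Consequently,

$$\mathbb E\,h(\vec T+z)\ge\bar w\quad\text{for every }z. \tag{C1}$$

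**Sections stay wide.** We work in the span of $K'$. Let $E$ be a subspace of codimension $k\ge1$, and put $w_E=w(K'\cap E)$. By the minimax theorem, the support function of $K'\cap E$ at $\vec T$ is $\inf_{z\in E^\perp}h(\vec T+z)$.

By Chebyshev's inequality, with probability at least $1/2$ we have $h(-\vec T)\le\bar w+2d$, and some $z_T\in E^\perp$ satisfies $h(\vec T+z_T)\le w_E+2d$. By subadditivity, $z_T$ then lies in the $k$-dimensional convex body

$$Y=\{z\in E^\perp:h(z)\le4w\}.$$

Let $\eta=\sqrt d/200$. Every $z\in z_T+\eta Y$ satisfies $h(\vec T+z)\le w_E+2d+4\eta w$. These points fill a fraction at least $(\eta/2)^k$ of $(1+\eta)Y$. By Fubini's theorem, some fixed $z$ satisfies this inequality with probability at least $\frac12(\eta/2)^k$. Concentration and (C1) now give

$$\bar w-w_E\le2d+4\eta w+d\sqrt{2(k+1)\log(2/\eta)} .$$

If $k+1\le cw^2/\sqrt d$ for a small absolute constant $c$, each of the three terms is at most $0.02\,w\sqrt d$. Then $w_E\ge w/2$.

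Moreover, $K'\cap E$ has diameter greater than $d/2$. Otherwise $m+(K'\cap E)$ would beat the maximizer $K$, because $0.06+\frac1{4\sqrt2}<\frac14$. So every such section contains a vector of norm exactly $d/4$.

**The configuration.** Let $n=\lfloor cw^2/\sqrt d\rfloor-3$. By the previous step, we can successively choose orthonormal vectors $e_0,\dots,e_n$, all orthogonal to $m$, with $\frac d4e_i\in K'$. The section $K_1=K'\cap\{m,e_0,\dots,e_n\}^\perp$ has width at least $w/2$.

For $x\in K_1$ define the unit vector

$$s(x)=\frac x{2d}+\sqrt{1-\frac{\|x\|^2}{4d^2}}\;e_0 .$$

Since $\|x\|\le d$, these vectors have inner products at least $1/2$. Their width is at least $w/(4d)$. Let $\mathcal S_0$ be a finite subset of width at least $w/(5d)$, and put $r=d/12$.

The vector $rs(x)+re_i$ is a nonnegative combination of $x$, $\frac d4e_0$ and $\frac d4e_i$, with total weight at most $\frac1{24}+\frac13+\frac13<1$. It therefore lies in $K'$, and so $m+rs(x)+re_i\in\mathcal S$. Finally, $r\,w(\mathcal S_0)\ge w/60$ and $n\ge c'w^2/\sqrt r$. $\blacksquare$
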